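\documentclass[10pt,conference]{IEEEtran}
\usepackage{amssymb,amsmath}

\newcommand{\dl}{{\mathtt l}}
\newcommand{\GF}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\done}{\hfill$\blacksquare$}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Kudekar--Urbanke Rate-Distortion Bound for LDGM Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kudekar and Urbanke gave a lower bound on the average Hamming distortion
with which a low-density generator-matrix code can compress a binary
symmetric source. We show that their bound is Shannon's converse, applied
after the compressed bits have been flipped at random. The proof consists
of the triangle inequality and one chain of entropy inequalities. It covers
every blocklength, generator degree distribution and encoder, and it needs
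no enumeration, asymptotics or optimization. The same two steps give their
second, test-channel, bound.
\end{abstract}

\section{Introduction}
A source word $S$, uniformly distributed on $\GF^m$, is to be described by
$k=mR$ bits, where $R\in(0,1]$ is the {\em rate}. An encoder, which is
arbitrary and may be randomized, turns $S$ into an {\em index}
$W\in\GF^k$. The decoder of a low-density generator-matrix (LDGM) code
outputs $WG$, where $G$ is a fixed binary $k\times m$ matrix.

The $k$ index bits are called {\em generators}. Generator $j$ is joined to
the output positions by $\dl_j$ edges, so row $j$ of $G$ has weight at most
$\dl_j$. Write $L_i$ for the fraction of generators of degree $i$,
$L(x)=\sum_i L_ix^i$ for the degree distribution, and $L'=\sum_i iL_i$ for
the average degree. We assume that $L'>0$.

With $d(\cdot,\cdot)$ the Hamming distance, the quantity to be bounded from
below is the average distortion
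\begin{align*}
D=\frac1m\,\E[d(S,WG)].
\end{align*}
Logarithms are to base $2$, $h$ is the binary entropy function, and $0^0=1$.

\section{Review}
Shannon's converse \cite{Sha59,CoT91} says that a system which reproduces
$S$ with distortion $D$ must convey at least $m(1-h(D))$ bits of
information about $S$. Hence $R\geq 1-h(D)$ for every code. Dimakis,
Wainwright, and Ramchandran \cite{DWR08} showed that random codes from
certain sparse LDGM ensembles stay away from this limit with high
probability.

Kudekar and Urbanke \cite{KuU08} obtained a gap for each individual code.
Their main result is Theorem~\ref{the:main} below. They prove it by letting
the blocklength grow and estimating the size of the union of the Hamming
balls around the codewords. This takes a double count, a lower bound on the
number of light codewords, a coefficient estimate of Burshtein and Miller
\cite{BuM04}, and an optimization over an auxiliary radius. They also
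estimate the same union by means of a test channel. That argument is
written for regular degrees, and its outcome is matched with the first
bound numerically. We know of no other proof of Theorem~\ref{the:main}.

Two later works use sparseness in a related way. Mazumdar, Chandar, and
Wornell \cite{MCW13} derive channel coding converses for codes, linear or
not, in which each message bit affects few code bits. Iceland and
Samorodnitsky \cite{IcS14} bound the number of light cosets of a code
spanned by light vectors, which amounts to bounding the same union of
balls, with a different exponent.

\subsection{Outline}
Keep the encoder and the decoder, and insert a noisy channel between them.
Suppose for the moment that all degrees equal $\dl$, and flip each index
bit independently with probability $q$. One flip changes at most $\dl$
output bits, so the distortion rises by at most $R\dl q$. But the decoder
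now receives at most $R(1-h(q))$ bits of information per source bit.
As long as $D+R\dl q\leq\frac12$, Shannon's converse gives
\begin{align*}
R\,(1-h(q))\geq 1-h(D+R\dl q).
\end{align*}
The noise removes information of order $q\log(1/q)$ and adds distortion of
order $q$ only. This is the source of the gap.

Section~\ref{sec:noise} shows that this argument, with flip probabilities
that depend on the degree, gives exactly the curve of \cite{KuU08}.
Section~\ref{sec:tangent} deduces the test-channel bound, and
Section~\ref{sec:open} comments on nonlinear decoders and on a conjecture
from \cite{KuU08}.

The ingredients are known. That a few flips move a codeword only a little
is the starting point of \cite{KuU08}, and our argument can be read as an
entropy counterpart of the double count there. The reduction of low rates
to the rate $1/L'$ is also taken from \cite{KuU08}. The entropy chain is
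the standard source-channel converse for additive noise; see for instance
Kochman, Ordentlich, and Polyanskiy \cite[Appendix~A]{KOP19}. Our
contribution is to apply it to an index that has been corrupted on purpose.

\section{Bound Via a Noisy Index}\label{sec:noise}
\begin{theorem}[Kudekar and Urbanke]\label{the:main}
For $x\in[0,1)$ put
\begin{gather*}
f(x)=\prod_i(1+x^i)^{L_i},\qquad
a(x)=\sum_i iL_i\frac{x^i}{1+x^i},\\
\hat R(x)=\frac{1-h(\frac{x}{1+x})}{1-\log\frac{f(x)}{x^{a(x)}}},\quad
\hat D(x)=\frac{x}{1+x}-a(x)\hat R(x),
\end{gather*}
and let $x(r)\in[0,1)$ denote a solution of $\hat R(x)=r$. Take any LDGM
code of rate $R$ and generator degree distribution $L(x)$, of any
blocklength, with any encoder. If $R\geq 1/L'$, then
\begin{align}\label{equ:curve}
D\geq \hat D(x(R)).
\end{align}
If $R<1/L'$, then
\begin{align}\label{equ:line}
D\geq \frac12\Bigl(1-RL'\bigl(1-2\hat D(x(1/L'))\bigr)\Bigr).
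\end{align}
\end{theorem}

Discussion:
(i) This is Theorem~2 of \cite{KuU08}, with two misprints corrected: the
sum in $a(x)$ is printed there as a product, and one $L'$ in
(\ref{equ:line}) is printed as $\dl$. The restriction to $x\leq1$ is made
in the proof given there.

(ii) Our proof works for any solution $x(r)$. For completeness, we check at
the end of this section that the solutions exist and that the bounds do not
depend on a choice among them.

\begin{example}[Generators of Degree Two]
Let $L(x)=x^2$ and $R=\frac12$, so that $x=x(R)\approx0.165$. Flip the
index bits with probability $q=x^2/(1+x^2)\approx 0.026$. The information
that survives forces a distortion of at least $x/(1+x)\approx0.141$. The
flips account for at most $2Rq\approx0.026$ of it. The remainder, about
$0.115$, is the value reported in \cite{KuU08}.
\end{example}

{\em Proof of Theorem~\ref{the:main}.}
Fix $x\in[0,1)$ and put $p_i=x^i/(1+x^i)$. Then $a(x)=\sum_i iL_ip_i$.
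Since $h(p_i)=\log\frac{1+x^i}{x^{ip_i}}$, the denominator of $\hat R(x)$
equals
\begin{align*}
C(x):=1-\sum_i L_i\,h(p_i)>0.
\end{align*}
Let $U_1,\dots,U_k$ be bits with $\prob\{U_j=1\}=p_{\dl_j}$, independent of
each other and of $(S,W)$. Let $V=W+U$ be the noisy index, and let
$\delta=\frac1m\E[d(S,VG)]$ be its distortion.

By the triangle inequality, $d(S,VG)\leq d(S,WG)+\sum_j\dl_jU_j$.
Taking expectations,
\begin{align}\label{equ:dist}
\delta\leq D+R\,a(x).
\end{align}
Next, $H(S\mid V)\leq H(S+VG)\leq m\,h(\delta)$. The first step holds
because $V$ and $S+VG$ determine $S$, and the second by subadditivity of
entropy and concavity of $h$. Also, $H(V\mid S)\geq H(V\mid S,W)=H(U)$.
Therefore
\begin{align}
m(1-h(\delta))&\leq H(S)-H(S\mid V)\nonumber\\
&=H(V)-H(V\mid S)\nonumber\\
&\leq k-H(U)=mR\,C(x).\label{equ:info}
\end{align}
Now take $x=x(R)$, which means that $R\,C(x)=1-h(p_1)$. Then
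(\ref{equ:info}) says that $h(\delta)\geq h(p_1)$. As $p_1<\frac12$, this
forces $\delta\geq p_1$. By (\ref{equ:dist}),
$D\geq p_1-R\,a(x)=\hat D(x)$. This proves (\ref{equ:curve}), and does so
for every ratio $R=k/m$ for which $x(R)$ exists.

If $R<1/L'$, the number of edges $n=kL'$ is less than $m$. Choose $n$
output positions that include all nonzero columns of $G$. In each of the
other positions the output is $0$, which is wrong with probability
$\frac12$. On the chosen positions we have a code with degree distribution
$L(x)$ and rate $k/n=1/L'$, whose encoder uses the other source bits as
private randomness. Applying (\ref{equ:curve}) to it, and using $n/m=RL'$,
we get
\begin{align*}
D\geq \tfrac12(1-RL')+RL'\,\hat D(x(1/L')),
\end{align*}
which is (\ref{equ:line}). \done

\smallskip
{\em The equation $\hat R(x)=r$.}
If all degrees are at most $1$, then only $r=1/L'$ occurs in the theorem,
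and $\hat R\equiv1/L'$ and $\hat D\equiv0$. Otherwise write $x=e^{-2t}$
and $c(t)=1-h(1/(1+e^{2t}))$, so that
\begin{align*}
\frac1{\hat R(x)}=\sum_i L_i\frac{c(it)}{c(t)},\qquad
c'(t)=\frac{t}{\ln 2\,\cosh^2t}.
\end{align*}
Since $c(0)=0$, the ratio $c(it)/c(t)$ is the average of
$i^2\cosh^2(s)/\cosh^2(is)$ over $s\in[0,t]$ with weight $c'(s)$. For
$i\geq2$ it therefore starts at $i^2$ and decreases strictly in $t$. So
$\hat R$ is continuous and strictly decreasing on $[0,1)$. It starts at
$\hat R(0)=1/(1-L_0)\geq\max\{1,1/L'\}$ and tends to
$1/\sum_i i^2L_i<1/L'$. Each $x(r)$ in the theorem thus exists and is
unique.

\section{Bound Via a Tangent Line}\label{sec:tangent}
Replacing $h$ in (\ref{equ:info}) by one of its tangents gives the
test-channel bound. It is Theorem~3 of \cite{KuU08} when $L(x)=x^\dl$,
that is, when $f(x)=1+x^\dl$; the endpoint values of $D'$ there are
understood as limits. Let $\KL$ denote the binary relative entropy.

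\begin{theorem}[Test-Channel Bound]\label{the:tangent}
For any code and encoder as in Theorem~\ref{the:main} and any
$D'\in(0,\frac12)$,
\begin{align}\label{equ:test}
R\geq\frac{1-h(D)-\KL(D\|D')}{1-\log f\bigl(\frac{D'}{1-D'}\bigr)}.
\end{align}
In particular, if $0<D<\frac12$, then
\begin{align*}
R\geq\frac{1-h(D)}{1-\log f\bigl(\frac{D}{1-D}\bigr)}>1-h(D).
\end{align*}
\end{theorem}

{\em Proof.}
Put $x=D'/(1-D')$ and $\lambda=\log(1/x)>0$. For all $y\in[0,1]$,
\begin{align*}
h(y)\leq h(y)+\KL(y\|D')=\log(1+x)+\lambda y.
\end{align*}
Also, $C(x)+\lambda a(x)=1-\log f(x)$. By (\ref{equ:info}) and
(\ref{equ:dist}), which hold for every $x$,
\begin{align*}
1&\leq R\,C(x)+\log(1+x)+\lambda\bigl(D+R\,a(x)\bigr)\\
&=R\bigl(1-\log f(x)\bigr)+h(D)+\KL(D\|D').
\end{align*}
Since $1<f(x)<2$, this gives (\ref{equ:test}), and the choice $D'=D$ gives
the last claim. \done

\smallskip
We can also confirm the agreement that was observed numerically in
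\cite{KuU08}: for $R\geq1/L'$, optimizing (\ref{equ:test}) over $D'$ gives
exactly (\ref{equ:curve}). Solved for $D$, (\ref{equ:test}) reads
$D\geq N/\lambda$, where
\begin{align*}
N&=1-\log(1+x)-R\bigl(1-\log f(x)\bigr)\\
&=C(x)\bigl(\hat R(x)-R\bigr)+\lambda\bigl(p_1-R\,a(x)\bigr).
\end{align*}
The first line and $x=2^{-\lambda}$ give $dN/d\lambda=p_1-R\,a(x)$. The
second line then gives
\begin{align*}
\frac{d}{d\lambda}\,\frac N\lambda
=-\frac{C(x)\bigl(\hat R(x)-R\bigr)}{\lambda^2}.
\end{align*}
As $\hat R$ is nonincreasing, $N/\lambda$ is nondecreasing in $x$ up to
$x(R)$ and nonincreasing afterwards. Its value at $x(R)$, or its limit if
$x(R)=0$, is $\hat D(x(R))$.

\section{Discussion and Open Questions}\label{sec:open}
The proofs used two facts about the decoder: flipping generator $j$ changes
at most $\dl_j$ output bits, and an output bit with no edges is constant.
Theorems~\ref{the:main} and~\ref{the:tangent} therefore remain true when
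each output bit is an arbitrary Boolean function of its neighbors, as in
the codes of Ciliberti, M\'ezard, and Zecchina \cite{CMZ05}.

Kudekar and Urbanke end their paper by conjecturing, for $L(x)=x^\dl$, the
stronger bound $R\geq(1-h(D))/I_\dl(D)$, where $I_\dl(D)$ is
\begin{align*}
1-\sum_{i=0}^{\dl}\binom{\dl}{i}(1-D)^iD^{\dl-i}
\log\Bigl(1+\bigl(\tfrac{D}{1-D}\bigr)^{2i-\dl}\Bigr).
\end{align*}
This cannot hold without further restrictions. The code $G=(1\;\,1)$, and
any direct sum of copies of it, has $\dl=2$ and $R=\frac12$, and achieves
$D=\frac14$ under nearest-codeword encoding. But
\begin{align*}
\frac{1-h(\frac14)}{I_2(\frac14)}
=\frac{6\log3-8}{9\log3-5\log5}>0.56.
\end{align*}
We do not settle whether the conjectured bound holds in a restricted range
of rates, nor what the least distortion is for general $R$ and $L(x)$.

\end{document}
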